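# On the Log-Star Approximability of Open-Loop Production and Distribution with Bidirectional Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Lei, Zhong, and Chaovalitwongse, many suppliers exchange deliveries and returns with many customers through one distribution center over $T$ periods, paying for setups, capacitated truck trips, and inventory. We study the version in which storage and processing capacities are unlimited, initial inventories are zero, and processed returns leave the network. Its approximability turns out to be governed by the iterated logarithm $\log^* T$. We give a deterministic polynomial-time algorithm whose cost is within a factor $2^{O((\log^* T)^4)}$ of a linear programming bound. This factor grows more slowly than any fixed iterate of the logarithm. Conversely, relaxing only the customer truck trips can already lower the optimal value by a factor $2^{\Omega(\log^* T)}$, and approximation within $\gamma\sqrt{\log^* T}$ is NP-hard for a constant $\gamma>0$. Both lower bounds use a distribution center at which holding is very expensive. If storage limits or the reuse of returns are restored, no ratio depending only on $T$ is attainable in polynomial time unless P = NP.

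*Key words:* integrated production and distribution; bidirectional flows; partial linear programming relaxation; approximation algorithms; cross-docking

## 1. Introduction

Lei et al. (2009) introduced a production and distribution problem in which each supplier provides one product, each customer orders and returns many products, and all goods pass through a distribution center (DC). Their heuristic rests on a partial linear programming (LP) relaxation that allows fractional truck trips between the DC and the customers. They observed small gaps in experiments and bounded the error in the number of trips for one customer, two periods, and no suppliers. This leaves two questions about the whole network. How far can such a relaxation be from the optimum, and how good a plan can be guaranteed in polynomial time?

In the literature, two streams of research bear on these questions. The first has a single upstream source. The joint replenishment and one-warehouse multiretailer problems are NP-hard (Arkin et al. 1989) but have constant-factor approximations (Levi et al. 2008, Bienkowski et al. 2014), also with truckload costs (Gayon et al. 2017). There each customer coordinates with one upstream schedule. In our network each customer must coordinate with many suppliers, and each supplier with many customers.

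The second stream allows a submodular ordering cost (Cheung et al. 2016, Nagarajan and Shi 2016). It includes the special case of our network with forward flows only, uncapacitated trucks, and no DC inventory. The $O(\log\log T)$ ratio of Bosman and Olver (2020) is the best published guarantee in terms of $T$ that we know for this case. Levi et al. (2026) obtain constant ratios for costs built from a bounded number of item categories. Elmachtoub et al. (2026) prove superconstant lower bounds for a related facility location problem with matroid rank costs. We know of no published superconstant lower bound for our network when storage is unlimited and returns are not reused.

We consider the model of Lei et al. with unlimited storage and processing capacities, zero initial inventories, and no reuse of returns. Truck capacities, setups, both flow directions, and arbitrary holding rates are retained. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(r+1)=2^{\mathrm{tow}(r)}$, and let $H=\log^*T$ be the least $r$ with $\mathrm{tow}(r)\ge T$. We prove three results.

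- A plan within a factor $2^{O(H^4)}$ of an LP bound can be found in polynomial time (Theorem 1). This factor is $o(\log\log\cdots\log T)$ for any fixed number of logarithms.
- The relaxation with fractional customer trips can underestimate the optimum by a factor $2^{\Omega(H)}$, even in a strengthened formulation (Theorem 2).
- Approximation within $\gamma\sqrt H$ is NP-hard for an absolute constant $\gamma>0$ and all large $T$ (Theorem 3).

The worst-case gap of the strengthened relaxation, partial or full, is therefore $2^{(\log^*T)^{\Theta(1)}}$. The two lower bounds use only forward flows and a DC whose holding rate is so high that it acts as a cross-dock. They apply to the unrestricted model as well.

The algorithm lets every truck lane choose its calendar independently, in such a way that lanes whose fractional schedules interleave often enough are certain to share a period. Several ingredients come from other fields. Recursion on the position of the first differing bit appears in Cole and Vishkin (1986) and in private algorithms for the interior point problem (Bun et al. 2015, Kaplan et al. 2020). We use the heavy paths of Sleator and Tarjan (1983) and the language of interval chains of Alon et al. (2008). Our lower bound borrows from Bun et al. (2015) the encoding of numbers as prefixes of a random string. Their construction gains one hidden point per exponentiation, whereas ours doubles the number of hidden points with a constant number of exponentiations. The hardness proof uses a set system in the style of Lund and Yannakakis (1994).

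Section 2 defines the problem and the algorithm. We prove the upper bound in §3 and the lower bounds in §4, and discuss open questions in §5.

## 2. Problem Definition and Solution Approach

Let $I$ be the set of suppliers, one for each product, and let $K$ be the set of customers. The periods are $1,\dots,T$, with $T\ge2$. Logarithms are to base 2, and $[N]=\{1,\dots,N\}$.

**Input Data** (nonnegative rationals)

- $c>0$: truck capacity;
- $f_i^P, f_k$: costs of a round trip from the DC to supplier $i$ and to customer $k$;
- $s_i^a,a_i$ and $s_i^b,b_i$: setup and unit costs of production and of processing returns;
- $h_i^P,h_i^{DC},h_{ki}$: holding rates at the supplier, the DC, and the customer;
- $d_{kit},r_{kit}$: demand for and returns of product $i$ at customer $k$ in period $t$.

**Decision Variables** (nonnegative)

- $X^P_{it},X_{kit}$ and $Y^P_{it},Y_{kit}$: forward and reverse shipments on the supplier and customer lanes;
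- $R_{it}$: quantity of returns processed;
- $U^{DC}_{it},U_{kit}$ and $V^P_{it},V^{DC}_{it},V_{kit}$: inventories of new and returned goods, zero at $t=0$;
- $Z^P_{it},Z_{kt}$: integer numbers of trips;
- $\pi^a_{it},\pi^b_{it}$: binary setup indicators.

**Objective Function**

$$
\begin{aligned}
\min\ &\sum_{i,t}\big(s_i^a\pi^a_{it}+s_i^b\pi^b_{it}+a_iX^P_{it}+b_iR_{it}+f_i^PZ^P_{it}\big)+\sum_{k,t}f_kZ_{kt}\\
&+\sum_{i,t}\big(h_i^PV^P_{it}+h_i^{DC}(U^{DC}_{it}+V^{DC}_{it})\big)+\sum_{k,i,t}h_{ki}(U_{kit}+V_{kit})
\end{aligned}
$$

subject to the following constraints for all indices.

1. Forward balance:
$$U^{DC}_{it}=U^{DC}_{i,t-1}+X^P_{it}-\sum_kX_{kit},\qquad U_{kit}=U_{ki,t-1}+X_{kit}-d_{kit}.$$
2. Reverse balance:
$$V_{kit}=V_{ki,t-1}+r_{kit}-Y_{kit},\qquad V^{DC}_{it}=V^{DC}_{i,t-1}+\sum_kY_{kit}-Y^P_{it},$$
$$V^P_{it}=V^P_{i,t-1}+Y^P_{it}-R_{it},\qquad R_{it}\le V^P_{i,t-1}.$$
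3. Truck capacities:
$$\max\{X^P_{it},Y^P_{it}\}\le cZ^P_{it},\qquad \max\Big\{\sum_iX_{kit},\sum_iY_{kit}\Big\}\le cZ_{kt}.$$
4. Setups: $X^P_{it}>0$ only if $\pi^a_{it}=1$, and $R_{it}>0$ only if $\pi^b_{it}=1$.

We call this problem $P_0$ and its optimal value OPT. The model of Lei et al. also allows initial inventories, limits processing, and limits the total inventory at each site. In addition, it lets a fraction $\theta_i$ of $R_{it}$ replace new production. Each of the last two features rules out the kind of guarantee we seek.

**Proposition 1.** *If storage limits or reuse are added to $P_0$, then unless P = NP there is no polynomial-time constant-factor approximation, even for $T=2$.*

**Proof.** Set cover, or equivalently hitting set, has no constant-factor approximation unless P = NP (Dinur and Steurer 2014). Let $S_k\subseteq I$ be the given sets. Costs and flows not mentioned below are zero, and $c$ is large.

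For storage limits, let $f_i^P=1$, and let $r_{ki1}=1$ for $i\in S_k$. Give customer $k$ storage $|S_k|-1$ and the DC no storage. Each customer must return something to a supplier in period 1, so the visited suppliers form a hitting set. Any hitting set suffices.

For reuse, let $\theta_i=1/2$ and $f_k=1$, and let $r_{ki1}=2$ for $i\in S_k$. One more customer, with free trips, demands one unit of every product in period 2. A production setup costs more than visiting all customers. Production can be avoided exactly when the sets of the customers visited in period 1 cover $I$. ∎

We next strengthen the formulation in the usual facility location manner (Krarup and Bilde 1977). A *resource* $v$ is a truck lane, a production line, or a processing line. Write $f_v$ for its fixed cost and $z_{vt}$ for its integer variable. For a processing line we shift the index, so that $z_{vt}=\pi^b_{i,t+1}$ for $t<T$.

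A *lot* is a positive entry $d_{kit}$ or $r_{kit}$. The *route* of a demand lot is (production line $i$, lane $i$, lane $k$). A return lot has four possible routes, the prefixes of (lane $k$, lane $i$, processing line $i$), and an unprocessed lot stays where its route ends. An *itinerary* is a route together with periods $\tau_1\le\dots\le\tau_p$, $p\le 3$, in which its resources are used. Demand lots require $\tau_1=\tau_2$ and $\tau_3\le t$, and return lots require $\tau_1\ge t$.

The unit and holding cost of sending a lot along an itinerary is a sum of at most five nonnegative terms. These are a constant of the route, an affine function of $\tau_1$, an affine function of $\tau_p$, and a multiple of each lag $\tau_{j+1}-\tau_j$.

The linear program divides each lot into shares among its itineraries. It minimizes the resulting cost plus $\sum f_vz_{vt}$, over $z\ge0$, subject to two conditions:

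- the share of any one lot that uses $v$ in period $t$ is at most $z_{vt}$;
- the load on lane $v$ in period $t$ is at most $cz_{vt}$ in each direction.

This program has polynomial size. Let LP be its value, and let PLP be its value when $z$ must be integral except on the customer lanes. Decomposing a plan into paths and dropping surplus forward flow shows that
$$\mathrm{LP}\le\mathrm{PLP}\le\mathrm{OPT}.$$
Aggregating the shares shows that PLP is at least the value obtained by relaxing $Z_{kt}$ directly in $P_0$.

The algorithm uses a number $\varepsilon>0$ and a set operator $\Psi_H$. Both depend only on $T$ and are specified in §3.

*Step 1.* Solve the linear program.

*Step 2.* For each resource $v$, let $A_v$ be the set of periods $t$ in which $\lfloor (z_{v1}+\dots+z_{vt})/\varepsilon\rfloor$ increases. The *calendar* of $v$ is $\Psi_H(A_v)$.

*Step 3.* Call an itinerary *cheap* if it costs at most twice the share-weighted average for its lot. For each lot, choose a route whose cheap itineraries have total share at least $1/8$. Send the whole lot along the least expensive itinerary on this route that uses each resource in a period of its calendar.

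*Step 4.* Schedule the setups and the fewest trips that carry these flows.

## 3. Analysis of the Upper Bound on Error Gaps

### 3.1. Calendars That Share a Period

Let $\Omega_r=\{0,\dots,\mathrm{tow}(r)-1\}$ for $0\le r\le H$. From now on periods are numbered from 0, so they lie in $\Omega_H$.

For $r\ge1$, view $\Omega_r$ as the leaves of a complete binary tree. A *node* of height $s$ is an interval $\{a2^s,\dots,(a+1)2^s-1\}$. The heights of the nodes other than the root form the set $\Omega_{r-1}$, which makes recursion possible.

Fix $A\subseteq\Omega_r$. A node is a *fork* if both it and its sibling meet $A$. Of two sibling forks, the one with fewer points of $A$ is *light*, with ties going to the left. Take the subtree of nodes that meet $A$ and cut the edge above every light node. The remaining vertical paths are the *heavy paths*. Let $F(x)$ be the set of heights of the forks containing a point $x$, and let $F(P)$ be the set of heights of the forks on a heavy path $P$.

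Put $e_0=0$ and $e_{q+1}=2^{e_q}$. A light node has *class* $q$ if its number of points of $A$ lies in $[2^{He_q},2^{He_{q+1}})$. Since $e_{H+1}=\mathrm{tow}(H)$, only classes $0,\dots,H$ occur. An *anchor* is a light node with no light proper descendant of its own class. For an anchor $w$, let $L(w)$ be the set of heights of the light nodes of its class that contain $w$.

We define two closures, starting from $\Phi_0(A)=\Psi_0(A)=A$.

- $\Phi_r(A)$ consists of $A$ and both endpoints of every node that contains some $x\in A$ and has height in $\Phi_{r-1}(F(x))$.
- $\Psi_r(A)$ consists of $A$ and both endpoints of every node that either lies on a heavy path $P$ and has height in $\Psi_{r-1}(F(P))$, or contains an anchor $w$ and has height in $\Phi_{r-1}(L(w))$.

Each closure contains its argument, and hence contains the endpoints of every fork. The closure $\Phi$ is large, so $\Psi$ applies it only to very small sets.

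**Lemma 1.** *We have $|\Psi_H(A)|\le 2^{O(H\log (H+1))}|A|$, and $\Psi_H(A)$ is computable in time polynomial in $|A|$ and $T$.*

**Proof.** Let $A$ be nonempty. Since $|F(x)|<|A|$, induction gives
$$|\Phi_r(A)|\le |A|\big(1+2(3|A|)^{r-1}\big)\le(3|A|)^r.$$

The anchors of class $q$ are disjoint, so there are at most $|A|2^{-He_q}$ of them. The number of points at least doubles from a light node to its next light ancestor. Thus such an anchor has $|L(w)|\le He_{q+1}=H2^{e_q}$, and it contributes at most $2(3H)^H2^{He_q}$ points.

There are at most $2|A|$ forks, each on one heavy path. Hence $|\Psi_r(A)|\le\beta_r|A|$, where $\beta_0=1$ and
$$\beta_r=1+4\beta_{r-1}+2(H+1)(3H)^H.$$
The same recurrences bound the total size of the recursive calls, and every number involved has at most $T$ bits. ∎

A *chain* is a sequence of nonempty integer intervals, each entirely to the left of the next. Its *span* is the smallest interval containing them all. A set *threads* a chain if it meets every interval of the chain.

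**Proposition 2.** *For each fixed $b\ge1$ there is an $m=2^{O(H^{b+1})}$ with the following property. If $A_1,\dots,A_b\subseteq\Omega_H$ thread a common chain of $m$ intervals, then $\Psi_H(A_1),\dots,\Psi_H(A_b)$ have a common point in its span.*

**Proof.** For $b\ge 0$, put $m(0,b)=1$. For $r\ge1$, put $m(r,b)=4n(r,b)+1$, where
$$n(r,0)=m(r-1,0),\qquad n(r,b)=b(H+1)\big(n(r,b-1)+1\big)\,m(r-1,b)\quad(b\ge1).$$
Then $\log m(r,0)\le 3r$, and for fixed $b\ge1$,
$$\log m(r,b)\le\sum_{j=0}^b\log m(r-1,j)+O(\log (H+1)).$$
Induction on $b$ gives $\log m(r,b)=O(H^{b+1})$ for all $r\le H$. It therefore suffices to prove the following statement.

> $(*)$ Suppose a finite list of subsets of $\Omega_r$ threads a chain of $m(r,b)$ intervals. Close $b$ of the sets by $\Psi_r$ and the others by $\Phi_r$. Then all the closures have a common point in the span.

We use induction on $r$, for all $b$ at once. For $r=0$ every set contains 0. Let $r\ge1$ and $n=n(r,b)$.

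**Case 1.** *Two sibling nodes each contain a whole interval of the chain.* They are forks of every set. The right endpoint of the left sibling lies in the span and in every closure.

**Case 2.** *No such siblings exist.* The nodes that contain a whole interval then form one vertical path. Let $E_0$ be an interval of the chain inside the lowest of them. At least $2n$ intervals lie on one side of $E_0$. We treat the right side and call them $E_1<\dots<E_{2n}$. The left side is symmetric.

Let $N_s$ be the node of height $s$ containing $\min E_0$. For $x>\min E_0$, let $\sigma(x)$ be the height $s$ such that $x$ lies in the sibling of $N_s$. The function $\sigma$ is nondecreasing. It is not constant on any $E_j$ with $j\ge1$, because no sibling of an $N_s$ contains a whole interval. Therefore the intervals
$$[\sigma(\min E_{2j}),\ \sigma(\max E_{2j})],\qquad j=1,\dots,n,$$
form a chain $\mathcal G$ in $\Omega_{r-1}$.

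For $s$ in the span of $\mathcal G$, we have $E_0\subseteq N_s$ and $\max N_s<\max E_{2n}$. So it is enough to find such an $s$ with $\max N_s$ in every closure. Each of our sets meets both $E_0$ and $E_{2j}$. Consequently, for each set, every interval of $\mathcal G$ contains an $s$ for which $N_s$ is a fork.

A *coarsening* of a chain is a chain each of whose intervals is the span of some consecutive intervals of the original. Say that one of our sets $A$ is *reduced* on a coarsening $\mathcal G'$ of $\mathcal G$ if there is a set $A'\subseteq\Omega_{r-1}$ such that

- $A'$ threads $\mathcal G'$, and
- $\max N_s$ is in the closure of $A$ for every $s\in\Phi_{r-1}(A')$ in the span of $\mathcal G'$.

This property passes to further coarsenings. Every set closed by $\Phi_r$ is reduced on $\mathcal G$, with $A'=F(x)$ for any $x\in A\cap E_0$.

We claim that the required $s$ exists whenever some coarsening has $n(r,b')$ intervals and all sets are reduced on it, apart from $b'$ exceptional sets closed by $\Psi_r$. Taking $b'=b$ will finish the proof.

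We use induction on $b'$. If $b'=0$, apply $(*)$ at level $r-1$ to the sets $A'$. Otherwise, divide the coarsening into blocks of $m(r-1,b')$ consecutive intervals.

**Case 2(a).** *For some block, no $N_s$ with $s$ in its span is light for an exceptional set.* For each exceptional set, these nodes lie on a single heavy path $P$, and $F(P)$ threads the block. Apply $(*)$ at level $r-1$ to this block, closing the $b'$ sets $F(P)$ by $\Psi_{r-1}$ and the sets $A'$ by $\Phi_{r-1}$. The common point is the required $s$.

**Case 2(b).** *Every block has such a light node.* By the pigeonhole principle, $n(r,b'-1)+1$ blocks have one for the same exceptional set $A$ and of the same class. The light node in the lowest of these blocks contains an anchor $w$ of that class. The spans of the other $n(r,b'-1)$ blocks form a coarsening threaded by $L(w)$, and $N_s\supseteq w$ for every $s$ in its span. Hence $A$ is reduced on this coarsening, with $A'=L(w)$, and the claim for $b'-1$ applies. ∎

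### 3.2. Rounding the Itineraries

Let $m$ be large enough for Proposition 2 with $b=2$ and with $b=3$. Set
$$M=9(m+1),\qquad \varepsilon=\frac1{8M^3}.$$

**Lemma 2.** *Let $v_1,\dots,v_p$ be resources, $1\le p\le3$. Let $\tau_1\le\dots\le\tau_p$ be random periods with $\Pr[\tau_j=t]\le8z_{v_jt}$, and let $\Delta_j$ be the largest value of $\tau_{j+1}-\tau_j$. Then there are periods $t_j\in\Psi_H(A_{v_j})$ such that $t_j$ lies between the smallest and largest values of $\tau_j$, and $0\le t_{j+1}-t_j\le\Delta_j$.*

**Proof.** For $q\in[0,1]$, let $\tau_j(q)$ be the least $t$ in the support of $\tau_j$ with $\Pr[\tau_j\le t]\ge q$. These functions are nondecreasing, and
$$\tau_j(q)\le\tau_{j+1}(q)\le\tau_j(q)+\Delta_j.\tag{1}$$
The interval $[\tau_j(q),\tau_j(q+\eta)]$ has probability at least $\eta$. If $\eta\ge M^{-3}$, the values $z_{v_jt}$ on it sum to at least $\varepsilon$, so it meets $A_{v_j}$.

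For a closed interval $Q\subseteq[0,1]$, put $\eta=|Q|/M$. Call an index $j<p$

- *loose* on $Q$ if $\tau_j(\max Q)\le\tau_{j+1}(\min Q)$;
- *tight* on $Q$ if $\tau_{j+1}(q)<\tau_j(q+\eta)$ whenever $[q,q+\eta]\subseteq Q$.

Start with $Q=[0,1]$. If some index is neither loose nor tight, replace $Q$ by a subinterval $[q,q+\eta]$ that violates its tightness. That index becomes loose, and loose indices stay loose. After at most two replacements, every index is loose or tight, and $\eta\ge M^{-3}$.

Cut the sequence $1,\dots,p$ into groups after each loose index. Divide $Q$ into three equal parts and assign them to the groups in reverse order, so that the first group gets the last part. Consider a group $j,\dots,j'$, and write its part as $[q_0,q_{m+1}]$ with $q_l=q_0+3l\eta$. We find one period $t$ that is in the calendars of all its members and satisfies
$$\tau_i(q_0)\le t\le\tau_i(q_{m+1}),\qquad j\le i\le j'.\tag{2}$$

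If the group has one member, take a point of $A_{v_j}$ in this interval. Otherwise tightness gives $\tau_{j'}(q)<\tau_j(q+2\eta)$. The intervals
$$[\tau_j(q_l),\ \tau_{j'}(q_l+\eta)],\qquad l=1,\dots,m,$$
then form a chain, and every point of its span satisfies (2). Each $A_{v_i}$ threads the chain, because the $l$th interval contains $[\tau_i(q_l),\tau_i(q_l+\eta)]$. Proposition 2 supplies $t$, which we assign to all members of the group.

Lags within a group are now zero. If $j$ is loose, then
$$t_j\le\tau_j(\max Q)\le\tau_{j+1}(\min Q)\le t_{j+1}.$$
Let $q$ be the common endpoint of the parts assigned to $j$ and $j+1$. Because the order was reversed, (2) gives $t_j\ge\tau_j(q)$ and $t_{j+1}\le\tau_{j+1}(q)$. By (1), $t_{j+1}-t_j\le\Delta_j$. ∎

**Theorem 1.** *The algorithm runs in deterministic polynomial time and returns a feasible plan for $P_0$ of cost at most $2^{O((\log^*T)^4)}\cdot\mathrm{LP}$.*

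**Proof.** By Markov's inequality, cheap itineraries carry at least half of each lot. A lot has at most four routes, so the route in Step 3 exists.

If that route is empty, its only itinerary is cheap. Otherwise, draw one of its cheap itineraries in proportion to the shares. Its periods satisfy the hypothesis of Lemma 2, and the periods given by the lemma form a valid itinerary. In particular, a lag that must be zero stays zero. Each cost term of the new itinerary is at most the corresponding term of some cheap itinerary. The total unit and holding cost is therefore at most ten times that of the LP solution.

A lot uses a lane only if at least $1/8$ of it did so in the LP solution. The total load of lane $v$, over all periods and both directions, is thus at most $16c\sum_tz_{vt}$. Rounding loads up to whole trucks adds at most one trip in each calendar period. Hence resource $v$ has at most $|\Psi_H(A_v)|+16\sum_tz_{vt}$ trips or setups.

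Finally, $|A_v|\le\sum_tz_{vt}/\varepsilon$ and $1/\varepsilon=2^{O(H^4)}$. Lemma 1 gives the bounds on cost and running time. ∎

## 4. Worst-Case Study

We construct networks in which a supplier and a customer can meet cheaply only near a few periods prescribed for the supplier. Thus prohibitions on periods can be simulated even though all costs are stationary.

### 4.1. Hiding Periods

Fix $\delta>0$ with $1/\delta$ an integer. A *design* of order $N$, width $n$, and error $e$ is a finite two-stage random experiment with rational probabilities. The first stage draws a *layout* $\omega$, which determines sets $A_1,\dots,A_N$ of $n$ periods each and a set $Y$ of $n/\delta$ periods. The second stage draws periods
$$w<x_1<\dots<x_N<y$$
and disjoint subsets $W_0,\dots,W_N$, called *cells*, of the *window* $W=[w,y]$.

For $J\subseteq[N]$, write $x_J=(x_j)_{j\in J}$. A period is *stray* for $J$ if it lies in $W$ but in no cell $W_j$ with $j\in J\cup\{0\}$. We require four properties.

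- **(D1)** Given $\omega$, each $x_j$ is uniform on $A_j$, and $y$ is uniform on $Y$.
- **(D2)** For all $\omega$ and $t$, we have $\Pr[t\in W_1\cup\dots\cup W_N\mid\omega]\le1/n$ and $\Pr[t\in W_0\mid\omega]\le\delta/n$.
- **(D3)** For every $J$ and every function $\varphi$, the guess $\varphi(x_J,y)$ is stray for $J$ with probability at most $e$.
- **(D4)** $y-x_1\le\delta(y-w)$.

By averaging, (D3) also covers guesses that use independent randomness. In the application, a customer will know $\omega$ and a supplier will know $(x_J,y)$. The customer needs about $n$ trips for each cell it wants to reach, and far more to reach $W_0$. The supplier can reach only $W_0$ and the cells indexed by $J$.

A *tree design* is similar but has no $w$, $y$, or $Y$. Its layout determines a rooted tree and sets $A_j$ of $n$ nodes. Each $x_j$ is a proper ancestor of $x_{j+1}$, and $W$ is the path from $x_1$ to $x_N$. We require (D1) and (D2) for nodes. In (D3), $\varphi$ maps the depths of the nodes $x_J$ to a depth, and the guess is the node of $W$ at that depth, if there is one.

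**Lemma 3.** *Suppose a tree design has error $e$, depth at most $D$, and at most $k$ children per node. Put $M=(k+1/\delta)/\delta$ and $B=M+(M+1)/\delta$. Then there is a design of the same order and width, with error $e+\delta$, on $B^{D+1}$ periods.*

**Proof.** Attach $1/\delta$ new paths to each node of $A_N$, all ending at depth $D+1$. Every node now has at most $\delta M$ children. Independently at each node, label the edges to its children with distinct, uniformly random digits from $\{B-M,\dots,B-1\}$. The labels become part of the layout. In the second stage, also choose uniformly one of the new paths attached to $x_N$.

Periods are base-$B$ strings of length $D+1$, and each node is named by the labels on its path from the root. Represent an original node by its name followed by the digit $B-M-1$ and then zeros. Let $y$ be the name of the end of the chosen path, and let $w$ be the name of $x_1$ followed by zeros. These periods are correctly ordered and satisfy (D1).

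If $x_1$ has depth $d$, then $y-x_1<(M+1)B^{D-d}$ and $y-w\ge(B-M)B^{D-d}$. This gives (D4).

For a period $t$, let $\nu(t)$ be the deepest node whose name is a prefix of $t$. This node is determined by the layout. Assign $t\in[w,y]$ to the cell of $\nu(t)$, if any, counting the chosen new path as part of cell 0. A given new path is chosen with probability $\delta/n$, so (D2) holds.

For (D3), note that the string $y$ is uniform on $\{B-M,\dots,B-1\}^{D+1}$ and independent of the original experiment. Together with the depths of the nodes $x_J$, it determines the periods $x_J$. Let $t=\varphi(x_J,y)$, and let $u$ be the node named by the longest common prefix of $t$ and $y$.

If $t$ is stray and $\nu(t)=u$, then $u$ is stray in the tree design. The depth of $u$ is a randomized guess for that design, so this has probability at most $e$.

If $\nu(t)\ne u$, the next digit of $t$ labels a child of $u$ off the path to $y$. Given the original experiment, the chosen path, and $y$, each such label is uniform among $M-1$ digits. This event therefore has probability at most $(\delta M-1)/(M-1)\le\delta$. ∎

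**Lemma 4.** *A design of order $N$, width $n$, and error $e$ on $T_0$ periods yields a tree design of order $2N$, width $n^2/\delta$, and error $2e+\delta$. Its depth is less than $(1/\delta+2)^{T_0^2}$, and each node has at most $T_0$ children.*

**Proof.** Run two independent copies of the design. Write $a_1,\dots,a_N$ for the periods $x_j$ of the first copy, and $b_1,\dots,b_N,y$ for the periods $x_j$ and $y$ of the second.

Write depths as strings of $T_0^2$ digits in base $1/\delta+2$. Draw a depth $\beta$ whose digits are independent and uniform on $\{1,\dots,1/\delta\}$. The new layout consists of $\beta$ and the two old layouts.

The tree has a *trunk*, a path with depths $0,\dots,\beta$. From its last node hang $n/\delta\le T_0$ *branches*, each a path down to the largest depth. In the second stage, choose one branch uniformly and independently.

For $0\le s<T_0^2$, let $\mathrm{lo}(s)$ and $\mathrm{hi}(s)$ be the smallest and largest depths that share their first $s$ digits with $\beta$. Then $\mathrm{lo}(s)<\beta<\mathrm{hi}(s)$, the function lo is strictly increasing, and hi is strictly decreasing. For $j\in[N]$, let

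- $x_j$ be the trunk node at depth $\mathrm{lo}(T_0y+a_j)$;
- $x_{2N+1-j}$ be the node of the chosen branch at depth $\mathrm{hi}(T_0b_j)$.

These nodes are correctly ordered. Given the layout, each is uniform on a set of $n\cdot n/\delta$ nodes, so (D1) holds.

For a depth $z$, let $\ell(z)$ be the length of its common prefix with $\beta$. Write $\ell(z)=T_0\ell_1(z)+\ell_2(z)$ with $0\le\ell_2(z)<T_0$. Call $z$ *far* if $\ell(z)\le T_0y+a_N$. Only far nodes of the window are assigned to cells.

- A far trunk node of the window has $\ell_1=y$ and $\ell_2\in[a_1,a_N]$. It inherits the cell of $\ell_2$ in the first copy, if any.
- A far branch node of the window has $\ell_1\in[b_1,y]$. It inherits the cell of $\ell_1$ in the second copy, if any, with each index $j\ge1$ renamed $2N+1-j$.

Fix the layout. A given trunk node can be in a cell only if $y=\ell_1$. This has probability at most $\delta/n$ and is independent of the first copy. A given branch node can be in a cell only if its branch is chosen. This has probability $\delta/n$ and is independent of the second copy. In both cases the bounds in (D2) are multiplied by $\delta/n$, as the new width requires.

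For (D3), consider a guessed depth $z$. Given both copies, the observed depths involve only the first $T_0y+a_N$ digits of $\beta$. Hence $z$ fails to be far with probability at most $\delta$.

Suppose that $z$ is far and stray. If it is on the trunk, then $\ell_2(z)$ is stray for the first copy. It is computed from the observed $a_j$ and from data independent of that copy, namely $\beta$ and the second copy. So this has probability at most $e$. If it is on the branch, then $\ell_1(z)$ is stray for the second copy. It is computed from the observed $b_j$, from $y$, and from independent data, so this also has probability at most $e$. ∎

**Proposition 3.** *Let $N$ be a power of two and $\delta=2^{-12N}$. There is a design of order $N$ and error at most $4N\delta$ on $T_N$ periods, where $\log^*T_N\le4\log N+O(1)$.*

**Proof.** Take a path with $1/\delta$ nodes, let the layout choose $x_1$ uniformly, and put $W_1=\{x_1\}$ and $W_0=\emptyset$. This is a tree design of order 1, width 1, and error $\delta$. Lemma 3 turns it into a design of error $2\delta$ whose number of periods has iterated logarithm at most $\log^*N+O(1)$.

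Now apply Lemma 4 followed by Lemma 3, $\log N$ times. Each round replaces $e$ by $2e+2\delta$, so the final error is $(4N-2)\delta$. Every design has $T_0\ge1/\delta\ge2^{12}$ periods, and one round raises this number to at most
$$\big(T_0^4\big)^{(T_0+2)^{T_0^2}}\le2^{2^{2^{T_0}}}.$$
Thus each round adds at most 3 to the iterated logarithm. ∎

### 4.2. The Gap of the Partial Relaxation

A *selection problem* on $N$ positions has finitely many *senders* $u$ and *receivers* $v$, and a rational probability distribution on pairs $(u,v)$. It also has lists $J_u\subseteq[N]$ and rational weights $\alpha,\kappa\in[1/N,1]$. A *selection* chooses sets $S_u\subseteq J_u$ and $S_v\subseteq[N]$. Its *cost* and *defect* are, respectively,
$$\alpha\,\mathbb E|S_u|+\kappa\,\mathbb E|S_v|\qquad\text{and}\qquad\Pr[S_u\cap S_v=\emptyset].$$
This is a weighted bipartite form of coverage in multi-interface networks (Klasing et al. 2009, Szyfelbein and Richer 2026).

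Let $N$ be a power of two and $T\ge T_N$. We turn a selection problem into an instance of $P_0$ as follows. Draw $(u,v)$ and, independently, run the design of Proposition 3. The outcome names a supplier $i=(u,x_{J_u},y)$ and a customer $k=(v,\omega)$. Set
$$f_i^P=\alpha\Pr[i],\qquad f_k=\kappa\Pr[k]/n,\qquad h_{ki}=1,\qquad h_i^{DC}=T/\delta.$$
An outcome of probability $p$ adds $p/(y-x_1)$ to the demand $d_{kiy}$. All other costs and all returns are zero. The truck capacity is $c=1$, which is at least the total demand.

**Lemma 5.** *(a) A selection of cost $G$ and defect zero gives a plan of cost at most $G+1$.*

*(b) A plan of cost $G\le N$ gives a random selection with expected cost at most $G$ and expected defect at most $8^{-N}$.*

**Proof.** (a) Visit supplier $i$ in the periods $x_j$, $j\in S_u$. Visit customer $k$ in all periods of the sets $A_j$, $j\in S_v$. The trips cost at most $G$. The demand of an outcome crosses the DC in a period $x_j$ with $j\in S_u\cap S_v$, and its holding cost is at most the probability of the outcome.

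(b) Let $\Gamma_i$ and $\Gamma_k$ be the sets of periods in which $i$ and $k$ are visited. Then
$$\alpha\,\mathbb E|\Gamma_i|+\kappa\,\mathbb E|\Gamma_k|/n\le G.$$
In particular, $\mathbb E|\Gamma_i|$ and $\mathbb E|\Gamma_k|/n$ are at most $N^2$. Each run of the design defines a selection by
$$S_u=\{j\in J_u:\Gamma_i\cap W_j\ne\emptyset\},\qquad S_v=\{j\in[N]:\Gamma_k\cap W_j\ne\emptyset\}.$$
The cells are disjoint, so $|S_u|\le|\Gamma_i|$. By (D2), $\mathbb E|S_v|\le\mathbb E|\Gamma_k|/n$. This bounds the expected cost.

If $S_u\cap S_v=\emptyset$, then one of three events occurs.

1. *$\Gamma_i\cap\Gamma_k\cap W$ is empty.* Every unit serving $d_{kiy}$ then waits at the DC or arrives before $w$. By (D4), its holding cost is at least $(y-x_1)/\delta$ in either case. This event therefore has probability at most $\delta G\le\delta N$.
2. *$\Gamma_k$ meets $W_0$.* By (D2), this has probability at most $\delta N^2$.
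3. *$\Gamma_i$ contains a period that is stray for $J_u$.* We have $\Pr[|\Gamma_i|>\delta^{-1/2}]\le N^2\sqrt\delta$. For fixed $u$, each of the first $\delta^{-1/2}$ elements of $\Gamma_i$ is a function of $(x_{J_u},y)$. By (D3), one of them is stray with probability at most $4N\sqrt\delta$.

The total is at most $7N^2\sqrt\delta\le8^{-N}$. ∎

**Theorem 2.** *For every sufficiently large $T$, there is a $T$-period instance of $P_0$, without returns or setup costs, such that*
$$\mathrm{OPT}/\mathrm{PLP}\ \ge\ 2^{(\log^*T)/4-O(1)}.$$

**Proof.** Let $N\ge2$ be the largest power of two with $T_N\le T$. Then $\log^*T\le4\log N+O(1)$. Take one receiver, and take one sender for each list of $N/2$ positions, all equally likely. Put $\alpha=1/N$ and $\kappa=1$.

For the partial relaxation, run one whole trip to each supplier in each of its periods $x_j$, $j\in J_u$. These trips cost $1/2$. Run $2/N$ of a trip to each customer in each period of $A_1\cup\dots\cup A_N$, at total cost at most 2. Divide each lot equally among the $N/2$ periods of its supplier. This solution is feasible and has holding cost at most 1, so $\mathrm{PLP}\le7/2$.

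Suppose that $\mathrm{OPT}\le N/4$. The random selection of Lemma 5(b) then has $|S_v|\le N/2$ with probability at least $1/2$. In that event, one of the fewer than $2^N$ lists is disjoint from $S_v$. The expected defect therefore exceeds $2^{-N-1}>8^{-N}$, a contradiction. Hence $\mathrm{OPT}/\mathrm{PLP}>N/14$. ∎

### 4.3. Hardness of Approximation

A *label cover* instance is a bipartite graph with sides 0 and 1, edge set $E$, and a map $g_e:[L]\to[L]$ for each edge. A labeling of the vertices satisfies $e$ if $g_e$ sends the label of its side-0 endpoint to the label of its side-1 endpoint.

We use the following result of Arora et al. (1998) and Raz (1998). For every fixed $\eta\in(0,1/2)$, there is an $L\le\eta^{-O(1)}$ for which it is NP-hard to distinguish instances in which all edges can be satisfied from instances in which at most an $\eta$ fraction can. By adding redundant labels, we may take $L$ to be a power of two.

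**Lemma 6.** *For every fixed integer $C\ge1$, there is a power of two $N$, with $2^{32C}\le N\le 2^{O(C^2)}$, for which it is NP-hard to distinguish the following cases of a selection problem on $N$ positions:*

- *some selection has cost 2 and defect zero;*
- *every selection of cost at most $C$ has defect at least $2^{-16C-1}$.*

**Proof.** Put
$$\rho=2^{-16C},\quad \xi=\frac{\rho}{8C},\quad \ell=32C,\quad \zeta=\frac{\xi^2}{32\ell^2C},\quad \Lambda=\frac{32C}{\zeta},\quad \eta=\frac1{16\Lambda^2}.$$
Take a label cover instance for this $\eta$, so that $L=2^{O(C)}$. The positions are the pairs $(s,\lambda)\in\{0,1\}^\ell\times[L]^\ell$, and $N=(2L)^\ell$.

*Construction.* A receiver is a tuple $v=(e_1,\dots,e_\ell)$ of edges. A vector $s\in\{0,1\}^\ell$ picks from each $e_a$ its endpoint on side $s_a$. We call the resulting tuple of vertices a *corner* of $v$.

A *line* consists of a direction $a\in[\ell]$, an edge $e$ in coordinate $a$, and a vertex in every other coordinate. It has two corners $O^0,O^1$, with side vectors $s^0,s^1$, where $O^b$ uses the side-$b$ endpoint of $e$. Let $\mathrm{pr}_0(\lambda)$ be $\lambda$ with $\lambda_a$ replaced by $g_e(\lambda_a)$, and let $\mathrm{pr}_1(\lambda)=\lambda$.

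A sender $u$ is a line together with a function $\chi:[L]^\ell\to\{0,1\}$. Its list is
$$J_u=\{(s^b,\lambda):b\in\{0,1\},\ \chi(\mathrm{pr}_b(\lambda))=b\}.$$
To draw a pair, choose $v,s,a,\chi$ uniformly and independently. Use the line with edge $e_a$ in direction $a$ through the corner of $v$ picked by $s$. Set $\alpha=1$ and $\kappa=2^{-\ell}$. For fixed $C$, the construction has polynomial size.

**Case 1.** *All edges can be satisfied.* A satisfying labeling gives each corner a label vector. Each receiver selects the $2^\ell$ positions that describe its labeled corners. The two corners of a line have the same projected label, so exactly one of their two positions is in $J_u$. The sender selects that position. The cost is 2 and the defect is zero.

**Case 2.** *At most an $\eta$ fraction can be satisfied.* Fix a selection of cost at most $C$. For a corner $O$ of $v$ with side vector $s$, let
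$$\mathcal K(v,O)=\{\lambda:(s,\lambda)\in S_v\},\qquad p_O(\lambda)=\Pr[\lambda\in\mathcal K(v,O)\mid O].$$
Then $\mathbb E|\mathcal K(v,O)|=\mathbb E\sum_\lambda p_O(\lambda)\le C$. Call $\lambda$ *popular* at $O$ if $p_O(\lambda)\ge\zeta$. Call it *predictable in direction $a$* if $\Pr[\lambda\in\mathcal K(v,O)\mid O,e_a]\ge\xi$. We bound three events concerning the random receiver and line.

*Event 1: for some $b$, the set $\mathcal K(v,O^b)$ contains an unpopular label that is predictable in the direction of the line.*

Given a corner $O$, the edges $e_1,\dots,e_\ell$ are independent. So a label is predictable in different directions independently, each with probability at most $p_O(\lambda)/\xi$ by Markov's inequality. The probability that some unpopular label is predictable in two directions is therefore at most
$$\frac{\ell^2}{\xi^2}\,\mathbb E\sum_{\lambda\text{ unpopular}}p_O(\lambda)^2\le\frac{\ell^2\zeta C}{\xi^2}=\frac1{32}.$$
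Otherwise, the unpopular members of $\mathcal K(v,O)$ are predictable in at most $|\mathcal K(v,O)|$ directions altogether. This contributes probability at most $C/\ell=1/32$ for a random direction. Flipping $s_a$ preserves the distribution of $(v,s,a)$, so the same bounds hold for the other corner. Event 1 has probability at most $1/8$.

*Event 2: $|\mathcal K(v,O^0)|+|\mathcal K(v,O^1)|>16C$.*

By Markov's inequality, this has probability at most $1/8$.

*Event 3: a popular label at $O^0$ and a popular label at $O^1$ have the same projection.*

The probability that one of the two corners has more than $\Lambda$ popular labels is at most $2C/(\zeta\Lambda)=1/16$. For the remaining lines, fix $a$ and the vertices in the other coordinates. Each vertex of the graph now determines a corner, and $e_a$ is still uniform. If that corner has between 1 and $\Lambda$ popular labels, give the vertex the $a$th entry of a random one of them. Every remaining edge on which Event 3 occurs is then satisfied with probability at least $\Lambda^{-2}$. Such edges thus form a fraction at most $\eta\Lambda^2=1/16$. Event 3 has probability at most $1/8$.

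With probability at least $5/8$, none of these events occurs, and none depends on $\chi$. The two sets $\mathcal K(v,O^b)$ then have at most $16C$ popular members in total, with no projection shared between the two sides. With probability at least $\rho$ over $\chi$, none of their positions is in $J_u$. When this happens, every position in $S_u\cap S_v$ has an unpopular label, which is then not predictable in direction $a$.

Given the sender, the receiver is distributed as it is given $O^b$ and $e_a$, for either $b$. So each position of $S_u$ whose label is not predictable in direction $a$ lies in $S_v$ with probability below $\xi$. Some such position does so with probability at most $\xi\,\mathbb E|S_u|\le\rho/8$. The defect is therefore at least $5\rho/8-\rho/8=\rho/2$. ∎

**Theorem 3.** *There is a constant $\gamma>0$ such that, for every sufficiently large fixed $T$, it is NP-hard to approximate $T$-period instances of $P_0$ within $\gamma\sqrt{\log^*T}$. This holds without returns or setup costs and with nonbinding truck capacities.*

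**Proof.** Apply the construction of §4.2 to the selection problems of Lemma 6. For fixed $C$ and $T\ge T_N$, the design has constant size, so the reduction takes polynomial time.

In the first case of Lemma 6, $\mathrm{OPT}\le3$ by Lemma 5(a). In the second case, suppose that $\mathrm{OPT}\le C/2$. The random selection of Lemma 5(b) then costs at most $C$ with probability at least $1/2$. Its expected defect is at least $2^{-16C-2}>8^{-N}$, a contradiction.

Approximation within $C/6$ is therefore NP-hard. Proposition 3 gives $\log^*T_N=O(C^2)$, so we may take $C=\Omega(\sqrt{\log^*T})$. ∎

## 5. Concluding Remarks

For the model with unlimited storage and processing, zero initial inventories, and no reuse, the worst-case gaps of both the strengthened partial relaxation and the full LP relaxation lie between $2^{\Omega(\log^*T)}$ and $2^{O((\log^*T)^4)}$. The upper bound is achieved in polynomial time, and no constant ratio is possible unless P = NP. These results are asymptotic. The constants in the algorithm are large, and the lower bounds need enormous horizons and a very high DC holding rate. They do not conflict with the small empirical gaps of Lei et al. (2009). We have also analyzed only the relaxation, and not the rolling-horizon procedure that those authors built on it.

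Three questions remain. First, the exponent of $\log^*T$ in the logarithm of the gap lies between 1 and 4, and we do not know its value. Second, the hardness bound is polynomial in $\log^*T$ while the gap is exponential in it, so a stronger relaxation might give a better algorithm. Third, Proposition 1 shows that storage limits and reuse each introduce a covering problem. We do not know whether a ratio polylogarithmic in the network size is attainable with either feature.

## References

Alon, N., H. Kaplan, G. Nivasch, M. Sharir, S. Smorodinsky. 2008. Weak ε-nets and interval chains. *J. ACM* 55(6) Article 28.

Arkin, E., D. Joneja, R. Roundy. 1989. Computational complexity of uncapacitated multi-echelon production planning problems. *Oper. Res. Lett.* 8(2) 61–66.

Arora, S., C. Lund, R. Motwani, M. Sudan, M. Szegedy. 1998. Proof verification and the hardness of approximation problems. *J. ACM* 45(3) 501–555.

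Bienkowski, M., J. Byrka, M. Chrobak, Ł. Jeż, D. Nogneng, J. Sgall. 2014. Better approximation bounds for the joint replenishment problem. *Proc. SODA 2014*, 42–54.

Bosman, T., N. Olver. 2020. Improved approximation algorithms for inventory problems. *Proc. IPCO 2020*. arXiv:1912.00101.

Bun, M., K. Nissim, U. Stemmer, S. Vadhan. 2015. Differentially private release and learning of threshold functions. *Proc. FOCS 2015*, 634–649.

Cheung, M., A. N. Elmachtoub, R. Levi, D. B. Shmoys. 2016. The submodular joint replenishment problem. *Math. Programming* 158 207–233.

Cole, R., U. Vishkin. 1986. Deterministic coin tossing with applications to optimal parallel list ranking. *Inform. Control* 70(1) 32–53.

Dinur, I., D. Steurer. 2014. Analytical approach to parallel repetition. *Proc. STOC 2014*, 624–633.

Elmachtoub, A. N., B. Natura, M. Neuwohner. 2026. Settling the approximability of submodular facility location. arXiv:2610.18828.

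Gayon, J.-P., G. Massonnet, C. Rapine, G. Stauffer. 2017. Fast approximation algorithms for the one-warehouse multi-retailer problem under general cost structures and capacity constraints. *Math. Oper. Res.* 42(3) 854–875.

Kaplan, H., K. Ligett, Y. Mansour, M. Naor, U. Stemmer. 2020. Privately learning thresholds: Closing the exponential gap. *Proc. COLT 2020*.

Klasing, R., A. Kosowski, A. Navarra. 2009. Cost minimization in wireless networks with a bounded and unbounded number of interfaces. *Networks* 53(3) 266–275.

Krarup, J., O. Bilde. 1977. Plant location, set covering and economic lot size: An O(mn)-algorithm for structured problems. *Numerische Methoden bei Optimierungsaufgaben*, Band 3. Birkhäuser, Basel, 155–180.

Lei, L., H. Zhong, W. A. Chaovalitwongse. 2009. On the integrated production and distribution problem with bidirectional flows. *INFORMS J. Comput.* 21(4) 585–598.

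Levi, R., G. Perakis, E. Zhang. 2026. Approximation algorithms for inventory problems with decomposable submodular ordering costs. arXiv:2607.21858.

Levi, R., R. Roundy, D. Shmoys, M. Sviridenko. 2008. A constant approximation algorithm for the one-warehouse multiretailer problem. *Management Sci.* 54(4) 763–776.

Lund, C., M. Yannakakis. 1994. On the hardness of approximating minimization problems. *J. ACM* 41(5) 960–981.

Nagarajan, V., C. Shi. 2016. Approximation algorithms for inventory problems with submodular or routing costs. *Math. Programming* 160 225–244.

Raz, R. 1998. A parallel repetition theorem. *SIAM J. Comput.* 27(3) 763–803.

Sleator, D. D., R. E. Tarjan. 1983. A data structure for dynamic trees. *J. Comput. System Sci.* 26(3) 362–391.

Szyfelbein, M., C. Richer. 2026. Polylogarithmic approximation for covering and connecting multi-interface networks. arXiv:2605.06899.
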